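# Transport Stops at a Right Angle: The Nonlinear Law of Data-Free Distillation in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A student that imitates a teacher's auxiliary outputs on noise can acquire the teacher's weights. Agarwal described this transport by a linear filter, assuming that the network equals its linearization. We remove that assumption for one-hidden-layer ReLU networks with a fixed shared head and Gaussian queries, and allow displacements larger than the initialization itself. Uniformly in time, every student neuron tracks an explicit planar flow that depends only on its own starting point and its own teacher neuron. The law has a sharp threshold. If all neurons have turned by acute angles, the student recovers the teacher exactly, at a rate independent of width and dimension. A neuron that has turned by an obtuse angle ends up near the negative of its teacher. With logarithmically many random outputs, the law holds simultaneously for all nondegenerate teachers of bounded spectral norm, and this order is necessary. If distinct neurons are nearly orthogonal, one output suffices.

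**Keywords:** Knowledge distillation; subliminal learning; feature learning; teacher–student dynamics; model privacy.

## 1 Introduction

Distillation on noise can carry a model's skills, memorized records and backdoors into a student with the same initialization [1, 4]. Agarwal [1, Theorem 1] explains this by the formula

$$\theta_S(t)-\theta_0=(I-e^{-\eta tK_Q})\Delta, \tag{1}$$

where $\Delta$ is the teacher's displacement and $K_Q$ is the second moment of the output Jacobian under the queries. The formula assumes that the network is affine in its parameters wherever teacher and student go. It therefore does not cover a teacher that has learned new features, and cannot say how much feature learning the channel tolerates. This paper determines what replaces (1) in a shallow ReLU network.

**Findings.** For width $d$ and $m\ll d$ outputs, under the hypotheses of Theorem 1:

1. *There is still a data-independent filter.* It is nonlinear, acts on each neuron separately, and is accurate for all time (§4.2).
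2. *Transport is complete exactly below a right angle.* Acute turns are recovered exponentially fast. Obtuse turns are never recovered, although (1) predicts that they are.
3. *Few outputs are needed.* Order $\log d$ outputs are sufficient and necessary for all teachers of bounded spectral norm. One output handles nearly orthogonal neurons, at width proportional to the input dimension (§4.6).

**Theory.** The neurons decouple as long as the student's weight matrix stays spectrally controlled. The main work is to keep that control for all time without starting near the teacher. We obtain it from the positivity of the interaction between student neurons (§4.4).

## 2 Related Work

**Subliminal learning.** Cloud et al. [4] introduced the auxiliary-output experiment and proved a one-step alignment theorem. Li et al. [8] give a first-order kernel account, and Chen et al. [3] derive a discrete form of (1) for steering vectors under a local linear approximation. Brockers et al. [2] identify compatible heads as the key condition. Experiments in [8] show that the effect survives freezing the heads, which is our setting.

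**Teacher–student ReLU networks.** The closest convergence theorem we know is that of Li and Yuan [7]. They treat a scalar all-ones head when teacher and student both lie within a small spectral distance of the identity. We borrow their plan of treating low-order modes as fast variables, controlling a spectral norm, and finishing by one-point convexity. Our theorem replaces the small ball by the sharp angular condition, allows correlated neurons, and describes the whole trajectory. Their result covers stochastic gradients and needs no output bias, which ours does not.

**Spurious minima and decoupling.** Safran and Shamir [10] proved that spurious minima exist. Huang et al. [6] use a symmetric ansatz and numerics to describe minima in which anti-aligned neurons are compensated by the others. The same mechanism operates here, and we prove which neurons become anti-aligned. Splitting the loss by Hermite degree is standard [5]. Ren et al. [9] prove decoupled dynamics for orthogonal teachers and even activations of information exponent above two, which excludes ReLU.

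## 3 Problem Setting and Threat Model

**Parties.** The released outputs are

$$g(z;W,b)=\beta B\sigma(Wz)+b\in\mathbb R^m .$$

Here $\sigma$ is the ReLU, $W\in\mathbb R^{d\times n}$ with $n\ge2$, and $B$ has unit columns $B_j$. The provider trains on a separate class head, so $W$ moves from $W_0$ to $W^*=W_0+\Delta$ while $B$ and $b=b_0$ stay unchanged. We assume nothing about the provider's data or optimizer.

**Attack.** The adversary keeps $B$ fixed and, starting from $(W_0,b_0)$, runs the gradient flow $(\dot W,\dot b)=-\eta\nabla\mathcal L$ on

$$\mathcal L(W,b)=\tfrac12\,\mathbb E_{z\sim\mathcal N(0,I_n)}\|g(z;W,b)-g(z;W^*,b_0)\|^2 .$$

We use the mean-field scale $0<\beta\le1/d$. The adversary can always arrange this by rescaling the answers, which amounts to a larger learning rate for $b$. We choose the unit of time so that $\eta=2\pi/\beta^2$.

**Notation.** The rows of $W$ are $w_j=r_ju_j$ with $\|u_j\|=1$, and $U$ has rows $u_j$. The same notation applies to other weight matrices. An unmarked matrix norm is spectral, and $\odot$ is the entrywise product. Let $G=B^\top B$, and let $P$ project onto the row space of $B$. The set of *obtuse* neurons is $\mathcal O=\{j:\langle w_j^0,w_j^*\rangle<0\}$. The matrix $W^\dagger$ is $W^*$ with the rows in $\mathcal O$ negated.

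## 4 Theory: Nonlinear Transport Acts Neuron by Neuron

### 4.1 Setting

Put $\kappa=\pi/2-1$. For $w=ru$ and $w^*=r^*u^*$, let $\psi=\arcsin\langle u,u^*\rangle$ and

$$F(w;w^*)=-\kappa w+\psi w^*-r^*(1-\cos\psi)u .$$

The *nonlinear filter* $\Phi_t(w^0,w^*)$ is the solution of $\dot w=F(w;w^*)$ started at $w^0$. It stays in the plane of $w^0$ and $w^*$, where

$$\dot r=-\kappa r+r^*k(\psi),\qquad \dot\psi=\frac{r^*}{r}\,\psi\cos\psi,\qquad k(\psi)=\psi\sin\psi+\cos\psi-1. \tag{2}$$

**Assumption 1** (Nondegeneracy). *For some $K\ge1$ and every $j$, we have $r_j^0,r_j^*\in[1/K,K]$ and $|\langle u_j^0,u_j^*\rangle|\ge1/K$. Also $\frac d{2m}I\preceq BB^\top\preceq\frac{2d}mI$.*

Throughout, $C$ and $c$ are positive constants depending only on $K$. Define

$$\ell=\sqrt{m/d},\qquad \mu=\max_{j\ne l}|G_{jl}|,\qquad \Lambda=\max(1,\|W_0\|,\|W^*\|).$$

Let $\gamma$ be the largest spectral norm among the off-diagonal parts of $U_0U_0^\top$, $U_0U^{*\top}$ and $U^*U^{*\top}$. A small $\gamma$ does not limit how far a neuron turns. Call the head *spread* if

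$$\Big\|\sum_jx_j\big(B_jB_j^\top-I/m\big)\Big\|_F^2\le\frac{4d}{m^2}\|x\|^2\quad\text{for all }x\in\mathbb R^d. \tag{3}$$

Random heads are spread (Proposition 1).

### 4.2 Nonlinear parameter transport

**Theorem 1** (Transport without linearization). *For every $K$ and $0<\varepsilon<1/K$ there is $\delta=\delta(K,\varepsilon)>0$ with the following property. Suppose that Assumption 1 and one of these conditions hold:*

- **(A)** *the head is spread and $\delta_A:=\Lambda^8(\mu+1/m)+\Lambda^{12}\ell\le\delta$;*
- **(B)** *$\delta_B:=\gamma+\ell\sqrt{1+|\mathcal O|}\le\delta$.*

*Then the flow exists for all time and*

$$\sup_{t\ge0}\ \max_j\ \|w_j(t)-\Phi_t(w_j^0,w_j^*)\|\le\varepsilon. \tag{4}$$

*Under (A), the left side is at most $C\delta_A$. In both cases:*

*(i) $\|w_j(t)-w_j^\dagger\|\le\varepsilon+Ce^{-\kappa t}$ for all $j$ and $t$;*

*(ii) if $\mathcal O=\emptyset$, then $\|W(t)-W^*\|_F\le Ce^{-t/7}\|\Delta\|_F$.*

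*In particular, $W(t)\to W^*$ if and only if no neuron is obtuse.*

To first order in $w^*-w^0$, the filter has the form (1), with radial rate $\kappa$ and tangential rate $\pi/2$. For large displacements the two laws disagree even in the limit. When $W_0$ has full row rank, $K_Q$ is nonsingular on the coordinates $(W,b)$ by [1, Proposition 1], so (1) would give $W(t)\to W^*$ for every teacher.

The proof occupies §4.3–4.5.

### 4.3 The neurons decouple

For $f\ge0$ on $[0,T]$, extended by zero, write $[f]=\sup_t\int_t^{t+1}f$. We use Grönwall's inequality in the following form. Suppose $x,f,h\ge0$, $\dot x\le(-a+h)x+f$, and $\int_{t'}^th\le C+(a-a')(t-t')$ for all $t'\le t$, where $a'>0$ is a constant. Then

$$x(t)\le Ce^{-a't}x(0)+C\int_0^te^{-a'(t-t')}f(t')\,dt', \tag{5}$$

and the integral is at most $C[f]$.

**Lemma 1** (One neuron). *Let $\bar w_j(t)=\Phi_t(w_j^0,w_j^*)$. Then $c\le\|\bar w_j\|\le C$, $\langle\bar w_j,w_j^\dagger\rangle\ge c$, and $\|\bar w_j-w_j^\dagger\|\le Ce^{-\kappa t}$. If $\dot w=F(w;w_j^*)+h$ with $w(0)=w_j^0$ and $[\|h\|]\le c$, then $\|w-\bar w_j\|\le C[\|h\|]$.*

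*Proof.* Drop the index. Since $F(w;w^*)=F(w;-w^*)$, assume $w^\dagger=w^*$. In (2), $\psi$ is nondecreasing from $\psi_0\ge\arcsin(1/K)$, and $0<k(\psi_0)\le k(\psi)\le\kappa$. Hence $c\le r\le C$. Also $\dot\psi\ge c$ while $\psi\le5\pi/12$. So after a time $t_0\le C$, $\bar w$ stays within $15^\circ$ of $w^*$.

Let $e$ be the unit tangent at $u$ pointing toward $u^*$. The Jacobian

$$DF=-\kappa I+\frac{r^*}r\big(\cos\psi\;ee^\top-(1-\cos\psi)(I-uu^\top)\big)$$

extends continuously to all $w\ne0$. It satisfies $DF\preceq(r^*/r)I$ everywhere. On the convex cone of half-angle $30^\circ$ about $w^*$ we have $\cos\psi\le1/2$, so $DF\preceq-\kappa I$ there. Since $F(w^*;w^*)=0$, this gives the decay.

While $\|w-\bar w\|\le c$, the segment between them stays away from zero, and lies in the cone for $t\ge t_0$. Thus $\frac d{dt}\|w-\bar w\|\le(-\kappa+C\mathbf 1_{t\le t_0})\|w-\bar w\|+\|h\|$. Now (5) and continuity finish the proof. ∎

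**Equations of motion.** For $\rho=\langle u,w'\rangle/\|w'\|$, the Gaussian gradient formula [11] reads

$$2\pi\,\mathbb E\big[\sigma'(\langle u,z\rangle)\sigma(\langle w',z\rangle)z\big]=\tfrac\pi2w'+\|w'\|u+\rho w'+\Gamma(u,w'),$$

$$\Gamma(u,w')=(\arcsin\rho-\rho)w'-\big(1-\sqrt{1-\rho^2}\big)\|w'\|u .$$

Both parenthesized coefficients in $\Gamma$ are at most $\rho^2$ in absolute value. The terms $\rho w'$ and $\Gamma$ are even in $w'$.

Put $\rho_{jl}=\langle u_j,u_l\rangle$, $\rho^*_{jl}=\langle u_j,u_l^*\rangle$ and $\nu=B(r-r^*)+\sqrt{2\pi}(b-b_0)/\beta$. Let $p_j$ be row $j$ of $\frac\pi2G(W-W^*)$, and let $F_j=F(w_j;w_j^*)$. The flow is

$$\dot w_j=F_j+Q_j+E_j-p_j-\langle B_j,\nu\rangle u_j,\qquad \dot\nu=-(\eta I+BB^\top)\nu+Bf, \tag{6}$$

where $\eta\ge2\pi d^2$, $f_j=\langle u_j,F_j+Q_j+E_j-p_j\rangle$, and

$$Q_j=-\sum_{l\ne j}G_{jl}(\rho_{jl}w_l-\rho_{jl}^*w_l^*),\qquad E_j=-\sum_{l\ne j}G_{jl}\big(\Gamma(u_j,w_l)-\Gamma(u_j,w_l^*)\big).$$

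For a square matrix $X$, let $|X|_\times$ be the largest Euclidean norm of a row or column of its off-diagonal part. Set

$$N=\max\big(|UU^\top|_\times,|UU^{*\top}|_\times\big),\qquad D=\max_j\|w_j-w_j^\dagger\|,\qquad \varrho=\max_j|r_j-r_j^*|,$$

$$\iota=\|\nu\|+\max_j\|p_j\|,\qquad \zeta=D+\mu N^2+\iota .$$

In matrix form, (6) becomes

$$\dot W=-\tfrac\pi2G(W-W^*)-(G\odot UU^\top)W+(G\odot UU^{\dagger\top})W^\dagger+\mathcal AW+\mathcal CW^\dagger, \tag{7}$$

where $\mathcal A$ and $\mathcal C$ collect the $\Gamma$-terms and the $\nu$-term. Let $\phi_j$ be the angle between $w_j$ and $w_j^\dagger$. The $\Gamma$-terms with $l=j$ contribute to $\mathcal A$ and $\mathcal C$ the diagonal entries

$$a_j=1-\kappa-\frac{r_j^*}{r_j}(1-\sin\phi_j),\qquad a_j'=\kappa+1-\phi_j-\cos\phi_j .$$

Their sum is $(1-r_j^*/r_j)(1-\sin\phi_j)+O(\phi_j^2)$. When all $r_j\in[c,C]$, the remaining contributions have absolute row and column sums at most $C(\mu N^2+\|\nu\|)$. The Schur test then gives

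$$\|\mathcal A+\kappa I\|+\|\mathcal C-\kappa I\|\le C\zeta,\qquad \|\mathcal A+\mathcal C\|\le C(\varrho+D^2+\mu N^2+\iota). \tag{8}$$

Finally, for $X\in\mathbb R^{d\times n}$ and $v\in\mathbb R^d$, define $H_Xv=B\operatorname{diag}(v)X$. Since $\|B\operatorname{diag}(v)\|_F=\|v\|$,

$$\|H_Xv\|_F\le\|X\|\|v\|,\qquad \langle H_Xv,H_Yv'\rangle=v^\top(G\odot XY^\top)v'. \tag{9}$$

**Lemma 2** (Decoupling). *Suppose $\|W\|\le S$ and $N\le N_0$ on $[0,T]$, where $S\ge\Lambda$ and $\delta_1:=\mu N_0S+S^3\ell\le c$. Then on $[0,T]$,*

$$[\iota]\le CS^3\ell,\qquad \max_j\|w_j-\bar w_j\|\le C\delta_1,\qquad D\le C(e^{-\kappa t}+\delta_1).$$

*Consequently $r_j\in[c,C]$ and $\int_{t'}^t\zeta\le C+C\delta_1(t-t')$.*

*Proof.* By continuity we may assume $\|w_j-\bar w_j\|\le\frac12\|\bar w_j\|$ for all $j$, since the conclusion improves this bound. Then $\|U\|,\|U^*\|,N\le CS$, and

$$\|Q_j\|\le2\mu NS,\qquad |\langle u_j,Q_j\rangle|+\|E_j\|\le C\mu N^2\le C\delta_1. \tag{10}$$

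Since $\|G\|_F\le d$, we have $\|f\|\le CdS$. Also $\|B\|\le\sqrt d$ and $\|\nu(0)\|\le Kd$. So (6) gives $\|\nu\|\le Kde^{-\eta t}+CSd^{-1/2}$, and hence $[\|\nu\|]\le CS\ell$.

Let $\mathcal R=\dot W+\frac\pi2G(W-W^*)$. By (7) and (9), $\|\mathcal R\|\le C(S^3+S\|\nu\|)$, so $[\|\mathcal R\|]\le CS^3$. The matrix $M=B(W-W^*)$ satisfies $\dot M=-\frac\pi2BB^\top M+B\mathcal R$. With $\lambda=\pi/(4\ell^2)$,

$$\|M(t)\|\le\frac{\sqrt2}\ell\Big(2Se^{-\lambda t}+\int_0^te^{-\lambda(t-t')}\|\mathcal R(t')\|\,dt'\Big).$$

Therefore $[\|M\|]\le CS^3\ell$. Since $\|p_j\|\le\frac\pi2\|M\|$, this bounds $[\iota]$. Now (6) and (10) give $[\|\dot w_j-F_j\|]\le C\delta_1$, and Lemma 1 applies. ∎

### 4.4 The spectral norm stays controlled

**Lemma 3** (Dissipation). *Fix a unit vector $y$ and a vector $v^\circ$ with $Bv^\circ=BW^*y$. Put $v=Wy$, $v^\dagger=W^\dagger y$ and $x=v-v^\circ$. Then*

$$\tfrac12\tfrac d{dt}\|x\|^2\le\langle x,\mathcal Av+\mathcal Cv^\dagger\rangle+\tfrac14\|q\|_F^2,\qquad q=H_Uv^\circ-H_{U^\dagger}v^\dagger .$$

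*Proof.* Apply (7) to $y$ and pair with $x$. The first term gives $-\frac\pi2\|Bx\|^2\le0$. By (9), the next two give $-\langle H_Ux,H_Ux+q\rangle\le\frac14\|q\|_F^2$. ∎

The vector field is continuous wherever no row of $W$ vanishes. The bounds below confine any solution to a compact subset of that region, so they also give existence for all time.

**Lemma 4** (Incoherent heads). *Under (A), the hypotheses of Lemma 2 hold for all time with $S=N_0=C\Lambda^4$, and $\delta_1\le C\delta_A$.*

*Proof.* Let $S=C_1\Lambda^4$ and suppose $\|W\|,N\le S$ on $[0,T]$. Then $\delta_1\le C_1^3\delta_A$, so Lemma 2 applies for small $\delta$. We show that $\|W\|\le C\Lambda^4$, and hence $N\le C\Lambda^4$, with $C$ independent of $C_1$. For large $C_1$ the lemma then follows by continuity.

Take $v^\circ=PW^*y$ in Lemma 3. Since $\|v^\circ\|,\|v^\dagger\|\le\Lambda$, (8) and (9) give

$$\tfrac d{dt}\|x\|^2\le(-\kappa+C\zeta)\|x\|^2+C(1+\zeta)\Lambda^4+\|H_UPW^*y\|_F^2 .$$

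By (5),

$$\|W(t)y\|^2\le C\Lambda^4+C\int_0^te^{-\kappa(t-t')/2}\|H_{U(t')}PW^*y\|_F^2\,dt'. \tag{11}$$

Let $\Pi$ project onto the row space of $BW^*$, which has dimension at most $m$. If $\Pi y=0$, then $PW^*y=0$. So (11) yields $\|U(I-\Pi)\|\le C\Lambda^2$. We may therefore replace $U$ by $X=U\Pi$ in (11), at the cost of replacing $\Lambda^4$ by $\Lambda^6$.

Write $PW^*=B^\top Y$ with $Y=(BB^\top)^{-1}BW^*$, so $\|Y\|^2\le2m\Lambda^2/d$. For $a\in\mathbb R^d$ let $\mathcal T(a)=\sum_ja_jB_jB_j^\top$. Separating the trace and using (3),

$$\|\mathcal T(a)\|\le\frac{3\sqrt d}m\|a\|,\qquad \|\mathcal T(a)\|_F^2\le\frac{\langle\mathbf 1,a\rangle^2}m+\frac{4d}{m^2}\|a\|^2 .$$

If $X_k$ are the columns of $X$, then $\|H_XPW^*y\|_F^2=\sum_k\|\mathcal T(X_k)Yy\|^2$. For a single unit vector $y$, and for an orthonormal basis $(y_i)$ of the range of $\Pi$, we obtain

$$\|H_XPW^*y\|_F^2\le\frac{18\Lambda^2}m\|X\|_F^2,$$

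$$\sum_i\|H_XPW^*y_i\|_F^2\le2\Lambda^2\Big(\|X\|^2+\frac4m\|X\|_F^2\Big)\le10\Lambda^2\|X\|^2 .$$

Let $Z_1=\sup_{[0,T]}\|W\|^2$ and $Z_2=\sup_{[0,T]}\|W\Pi\|_F^2/m$. Use (11) once for a single $y$ and once summed over the $y_i$:

$$Z_1\le C\Lambda^6+C\Lambda^2Z_2,\qquad Z_2\le C\Lambda^6+C\Lambda^2Z_1/m .$$

Since $\Lambda^4/m\le\delta$, these imply $Z_1\le C\Lambda^8$. ∎

**Lemma 5** (Incoherent neurons). *There is $S=S(K)$ such that, for every sufficiently small $N_0>0$, the hypotheses of Lemma 2 hold for all time once $\delta_B$ is small enough in terms of $K$ and $N_0$. Moreover $\delta_1\le CN_0$.*

*Proof.* Assume $\delta_B\le N_0^4\le1/10$. Then $\|U_0\|^2,\|U^*\|^2\le1+\gamma$ and $\Lambda\le2K$. Suppose $\|W\|\le S$ and $N\le N_0$ on $[0,T]$, with $N_0$ small enough in terms of $S$ for Lemma 2 to apply. We improve both bounds by a factor of two.

*The spectral norm.* Let $V=W^\dagger+P(W^*-W^\dagger)$ and $s=\|W-V\|$. Each column of $P$ has norm at most $\sqrt2\ell$, so $\|V-W^\dagger\|\le C\ell\sqrt{|\mathcal O|}\le C\delta_B$. Take $v^\circ=Vy$ in Lemma 3. Then

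$$\mathcal Av+\mathcal Cv^\dagger=\mathcal Ax+\mathcal A(v^\circ-v^\dagger)+(\mathcal A+\mathcal C)v^\dagger,$$

$$q=H_U(v^\circ-v^\dagger)+H_\Theta U^\dagger y,\qquad \Theta=\operatorname{diag}(r^*)(U-U^\dagger)=W-W^\dagger-\operatorname{diag}(r-r^*)U .$$

Since $\|U\|\le C(1+s)$, (9) gives $\|q\|_F\le\sqrt{1+\gamma}\,s+C(\delta_B+\varrho)(1+s)$. Hence

$$\tfrac14\|q\|_F^2\le\tfrac13s^2+C(\delta_B+\varrho)^2(1+s^2).$$

At almost every time, the derivative of $s^2$ equals that of $\|x\|^2$ for a maximizing $y$. Now $\kappa-\frac13>0.237$. Using (8), Young's inequality and $\iota s\le\iota(1+s^2)$, we get

$$\tfrac d{dt}s^2\le\big(-\tfrac25+C\zeta\big)s^2+C\big(\delta_B^2+\iota+\varrho^2+D^4+N^4\big). \tag{12}$$

These constants do not depend on $S$. By (5), $s\le C$, so $\|W\|\le C$. Fix $S$ to be twice this bound and absorb it into the constants. Then $\delta_1\le CN_0$.

*The overlap at late times.* We have $D\le C(e^{-\kappa t}+N_0)$ and $[\iota]\le CN_0^4$. Since $k(\frac\pi2-\phi)=\kappa+O(\phi^2)$, equations (2), (6) and (10) give

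$$\tfrac d{dt}|r_j-r_j^*|\le-\kappa|r_j-r_j^*|+C(D^2+N^2+\iota).$$

So $\varrho\le C(e^{-\kappa t}+N_0^2)$, and (12) yields $s^2\le C(e^{-t/5}+N_0^4)$. Comparing $WW^\top$ and $WW^{\dagger\top}$ with $W^\dagger W^{\dagger\top}$,

$$N\le C\big(\gamma+\|W-W^\dagger\|\big)\le C(e^{-t/10}+N_0^2).$$

For small $N_0$, this is at most $N_0/2$ after a time $t_1=t_1(K,N_0)$.

*The overlap at early times.* Let $t\le t_1$, and let $C'$ denote constants depending on $K$ and $t_1$. With $\mathbf e_j$ the standard basis, $|X|_\times=\max_j\|X\mathbf e_j\mathbf e_j^\top-\mathbf e_j\mathbf e_j^\top X\|$. This gives the product rule

$$|XY|_\times\le|X|_\times\|Y\|+\|X\|\,|Y|_\times .$$

Write (7) as $\dot W=-\frac\pi2G(W-W^*)+\mathcal A_1W+\mathcal C_1W^*$. The off-diagonal entries of $\mathcal A_1$ and $\mathcal C_1$ are $-G_{jl}\arcsin\rho_{jl}$ and $G_{jl}\arcsin\rho_{jl}^*$. Both matrices thus have $|\cdot|_\times\le\frac\pi2N$. By (8) and (9), both have norm at most $C(1+\iota)$. The matrix $L_t=e^{-\pi tG/2}$ has $\|L_t\|\le1$ and $|L_t|_\times\le\sqrt2\ell$, because $I-L_t=(I-L_t)P$.

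By variation of constants, $W=XW_0+(I-X+Y)W^*$, where

$$X(t)=L_t+\int_0^tL_{t-t'}\mathcal A_1X\,dt',\qquad Y(t)=\int_0^tL_{t-t'}(\mathcal A_1Y+\mathcal A_1+\mathcal C_1)\,dt' .$$

Grönwall's inequality gives $\|X\|+\|Y\|\le C'$. Let $\chi=|X|_\times+|Y|_\times$. Applying the product rule to $WW^\top$, to $WW^{*\top}$ and to the two integrals gives

$$N\le C'(\gamma+\chi),\qquad \chi(t)\le C'\ell+C'\int_0^t\big(N+(1+\iota)\chi\big)\,dt' .$$

A second use of Grönwall's inequality gives $N\le C'\delta_B$. This is at most $N_0/2$ for small $\delta_B$. ∎

Lemmas 1, 2, 4 and 5 prove (4) and part (i). Under (B), take $N_0\le c\varepsilon$.

### 4.5 Acute turns are recovered exactly

*Proof of Theorem 1(ii).* Now $W^\dagger=W^*$. Let $\Xi=W-W^*$ have rows

$$\xi_j=\alpha_ju_j+\tau_j,\qquad \alpha_j=r_j-r_j^*,\qquad \tau_j=r_j^*(u_j-u_j^*).$$

Then $\|\xi_j\|^2=\alpha_j^2+(r_j/r_j^*)\|\tau_j\|^2$. In particular $\|\tau_j\|^2\le(1+CD)\|\xi_j\|^2$. Since $F_j=-\kappa\xi_j-\tau_j+r_j^*(\sin\phi_j\,u_j-\phi_ju_j^*)$ and $\langle u_j,\tau_j\rangle=O(\phi_j^2)$,

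$$\langle\xi_j,F_j\rangle\le(-\kappa+CD)\|\xi_j\|^2-\|\tau_j\|^2. \tag{13}$$

Put $\tilde\rho_{jl}=|\rho_{jl}|+|\rho_{jl}^*|$. For matrices $X,X'$ with rows $x_j,x_j'$, Cauchy–Schwarz and the Schur test give

$$\mu\sum_{j\ne l}\tilde\rho_{jl}\|x_j\|\big(|\langle u_j,x_l'\rangle|+\tilde\rho_{jl}\|x_l'\|\big)\le C\mu NS\|X\|_F\|X'\|_F\le C\delta_1\|X\|_F\|X'\|_F. \tag{14}$$

*The terms $E_j$.* Write $u=\rho\hat w+\sqrt{1-\rho^2}\,e$, where $\hat w=w/\|w\|$ and $e\perp\hat w$ is a unit vector. For $|\rho|<1$,

$$D_w\Gamma(u,w)=(\arcsin\rho-\rho)I+\big(1-\sqrt{1-\rho^2}\big)(\hat we^\top-u\hat w^\top)-\rho\,ue^\top=-\rho\,uu^\top+O(\rho^2),$$

because $\|e-u\|\le\sqrt2|\rho|$. By Lemmas 1 and 2, $\langle w_l,w_l^*\rangle>0$. So on the segment from $w_l^*$ to $w_l$ we have $\|w\|\ge c$ and, for $u=u_j$, $|\rho|\le C\tilde\rho_{jl}$. Integrate along this segment, treating collinear cases by continuity. Then (14) gives $(\sum_j\|E_j\|^2)^{1/2}\le C\delta_1\|\Xi\|_F$.

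*The terms $Q_j$.* We have

$$Q_j=-\sum_{l\ne j}G_{jl}\big(\rho_{jl}\xi_l+\langle u_j,\tau_l\rangle u_l^*\big).$$

By (14), the vector $(\langle u_j,Q_j\rangle)_j$ has norm at most $C\delta_1\|\Xi\|_F$. Also by (14), in $\sum_j\langle\xi_j,Q_j\rangle$ we may replace first $\xi_j$ by $\tau_j$ and then $\xi_l$ by $\tau_l$, at a cost of $C\delta_1\|\Xi\|_F^2$. Define

$$\mathsf T=\sum_jB_j\otimes u_j\otimes\tau_j,\qquad \mathsf T'=\sum_jB_j\otimes\tau_j\otimes u_j^*,\qquad J=\sum_{j\ne l}G_{jl}\langle u_j,\tau_l\rangle\langle\tau_j,u_l^*\rangle .$$

The terms $\|\tau_j\|^2$ in (13) supply the diagonal of $\|\mathsf T\|_F^2$, so

$$\sum_j\langle\xi_j,F_j+Q_j+E_j\rangle\le(-\kappa+CD+C\delta_1)\|\Xi\|_F^2-\|\mathsf T\|_F^2-J .$$

Under (A), Cauchy–Schwarz gives $|J|\le C\mu S^2\|\Xi\|_F^2\le C\delta_1\|\Xi\|_F^2$. Under (B), $J$ differs from $\langle\mathsf T,\mathsf T'\rangle$ by diagonal terms of total size at most $CD\|\Xi\|_F^2$, and (9) gives

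$$-\|\mathsf T\|_F^2-\langle\mathsf T,\mathsf T'\rangle\le\tfrac14\|\mathsf T'\|_F^2\le\tfrac{1+\gamma}4\sum_j\|\tau_j\|^2\le\big(\tfrac13+CD\big)\|\Xi\|_F^2 .$$

*The output bias.* Put $\omega=\|\nu\|/\sqrt d$. In both cases, (6) gives

$$\tfrac12\tfrac d{dt}\|\Xi\|_F^2\le-\tfrac\pi2\|B\Xi\|_F^2+\big(\tfrac13-\kappa+CD+C\delta_1\big)\|\Xi\|_F^2+d\,\omega\|\Xi\|_F,$$

$$\tfrac12\tfrac d{dt}\omega^2\le-2\pi d^2\omega^2+\omega\|f\|.$$

The estimates above also show $\|f\|\le\frac\pi2\sqrt d\|B\Xi\|_F+C\|\Xi\|_F$. By Young's inequality,

$$d\,\omega\|\Xi\|_F+\omega\|f\|\le\tfrac\pi2\|B\Xi\|_F^2+0.07\|\Xi\|_F^2+(5d^2+d+C)\omega^2 .$$

Since $\ell\le\delta$, the width $d$ is large. Thus $\mathcal H=\|\Xi\|_F^2+\omega^2$ satisfies $\frac12\dot{\mathcal H}\le(-\frac16+CD+C\delta_1)\mathcal H$, and $\mathcal H(0)\le2\|\Delta\|_F^2$. Lemma 2 and (5) give $\mathcal H(t)\le Ce^{-2t/7}\|\Delta\|_F^2$. ∎

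### 4.6 What leaks, and through how many outputs

**Corollary 1** (Features on every input). *Under the hypotheses of Theorem 1, if $\mathcal O=\emptyset$, then for every input $x$,*

$$\|\sigma(W(t)x)-\sigma(W^*x)\|\le Ce^{-t/7}\|\Delta\|_F\|x\| .$$

*In general, student feature $j$ is within $(\varepsilon+Ce^{-\kappa t})\|x\|$ of $\sigma(\langle w_j^*,x\rangle)-\mathbf 1_{j\in\mathcal O}\langle w_j^*,x\rangle$.*

*Proof.* The ReLU is 1-Lipschitz, and $\sigma(-s)=\sigma(s)-s$. ∎

**Proposition 1** (Random heads). *Let the $B_j$ be independent uniform unit vectors, with $2\le m\le\frac15\sqrt{d/\log d}$. With probability at least $1-5d^{-2}$, the head is spread, satisfies the bound on $BB^\top$ in Assumption 1, and has $\mu\le\sqrt{8\log d/m}$.*

*Proof.* The bound on $\mu$ follows from the spherical cap estimate $\Pr(|\langle B_j,B_l\rangle|>s)\le2e^{-ms^2/2}$ and a union bound.

For the rest we use the matrix Chernoff inequality [12]. If independent $k\times k$ matrices satisfy $0\preceq X_j\preceq I$ and $\sum_j\mathbb EX_j=aI$, then $\frac a2I\preceq\sum_jX_j\preceq2aI$ except with probability at most $2ke^{-a/8}$.

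Apply this first to $B_jB_j^\top$, with $a=d/m$. Then let $T_j=B_jB_j^\top-I/m$, and apply it to the operators $X\mapsto\langle T_j,X\rangle T_j$ on traceless symmetric matrices. Here $\|T_j\|_F\le1$ and $a=2d/(m(m+2))\in[d/m^2,2d/m^2]$, which gives (3). Each application fails with probability at most $2d^{-2}$. ∎

For fixed $K$, $\Lambda$ and $\varepsilon$, condition (A) therefore holds for large $d$ with $m=O(\log d)$. A single head works for all admissible teachers, including those chosen after seeing it. The spectral norm may also grow: with $m\asymp d^{2/5}$, every $\Lambda\le d^{1/41}$ is allowed. Neither $d\le n$ nor a lower bound on the singular values of $W^*$ is required.

**Proposition 2** (Logarithmically many outputs are necessary). *Let $n\ge d\ge2$, and let $B$ be any head with unit columns. There are $W_0,W^*$ with unit rows, $\Lambda\le2$, all turning angles at most $60^\circ$, and $\|\Delta\|_F=\sqrt2$, such that*

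$$\|W(t)-W_0\|_F\le8\sqrt t\,d^{-1/m}$$

*whenever the right side is less than one. Hence (4) and (ii) cannot hold for all such teachers if $m=o(\log d)$.*

*Proof.* By volume comparison, two columns, say $B_1$ and $B_2$, are within $4d^{-1/m}$ of each other. Take the rows of $W_0$ orthonormal, except that $\langle w_1^0,w_2^0\rangle=1/2$. Obtain $W^*$ by exchanging these two rows. Then

$$\eta\mathcal L(W_0,b_0)\le\pi\|B_1-B_2\|^2\|w_1^0-w_2^0\|^2\le16\pi d^{-2/m}.$$

Gradient flow satisfies $\int_0^t\|\dot W\|_F^2\le\eta\mathcal L(W_0,b_0)$. Cauchy–Schwarz finishes the proof. ∎

Condition (B) excludes this example and allows $m=1$, with arbitrary signs $B_j=\pm1$. For instance, let $W_0$ and $W'$ have independent $\mathcal N(0,1/n)$ entries, and set $w_j^*=\cos\varphi_j\,w_j^0+\sin\varphi_j\,w_j'$ with arbitrary $\varphi_j\in[0^\circ,89^\circ]$. For $d\le n$, with high probability the Gram matrix of the $2d$ Gaussian rows is within $O(\sqrt{d/n})$ of the identity [13, Theorem 4.6.1]. Hence $\gamma=O(\sqrt{d/n})$. One output then transports the entire hidden layer whenever $d$ is large and $d/n$ is below an absolute constant.

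## 5 Discussion

**Why a right angle.** Write $\sigma(s)=s/2+|s|/2$. The linear halves reach the output only through $BW$, which has just $m\ll d$ rows. The neurons fit this matrix jointly, each moving very little. The remaining signal is even in each teacher neuron, so each student neuron heads for the nearer of $\pm w_j^*$.

**Practical implications.** (i) Leaving the lazy regime does not by itself protect a model. Corollary 1 applies to canaries and triggered inputs, and with acute turns the student's class logits converge to the teacher's features read through the initial class head. (ii) An obtuse turn hides only a linear term of that feature, up to the error $\varepsilon$. (iii) The proof never uses that the teacher was trained from $W_0$. A secret offset of the hidden layer therefore gives no protection while the hypotheses hold with acute angles.

**Limitations.** Formula (1) covers every architecture and query distribution under its linearity assumption. Theorem 1 removes that assumption only for one hidden layer without hidden biases, a fixed head with equal column norms, a fast output bias, and population gradient flow on Gaussian queries. It needs a margin around $90^\circ$. Condition (B) allows only a small multiple of $d/m$ obtuse neurons, whereas (A) allows any number. A displacement of bounded rank that moves every neuron by a constant has $\Lambda\asymp\sqrt d$ and is not covered. The constants are not optimized, and we make no numerical claim at the sizes used in [1].

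## 6 Conclusion

In shallow ReLU networks, parameter transport survives large changes in the teacher's features. The linear filter gives way to the planar flow (2), which describes every neuron for all time. Under the hypotheses of Theorem 1, distillation on noise reproduces the teacher's hidden layer precisely when every neuron has turned by less than a right angle.
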